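\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\tl}{\tilde\ell}
\newcommand{\step}[1]{\medskip\noindent\underline{\it #1}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\tr}{tr}

\title{Nearly Straight, but Not Quite: Two-Step Rectified Flow on Equal-Weight Mixtures with Random High-Dimensional Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two rounds of rectified flow (RF) are widely observed to give almost straight trajectories. The known general guarantee for Gaussian mixtures is sharp in the worst case, but it requires all means to lie within about seven standard deviations of each other. We study equal-weight mixtures with common covariance $\sigma^2I$, using exact velocity fields. We prove that two-step RF is straight whenever the squared distances between the means \emph{differ from one another} by at most $\sigma^2/50$. The separation, the dimension and the number of components are arbitrary.

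For typical high-dimensional data this criterion is sharp up to constants. Take $K$ independent means in $\R^d$ with independent standardized sub-Gaussian coordinates, where $C\le\log K\le cd$. With high probability, two-step RF is straight for $\sigma^2\ge C\sqrt{d\log K}$ and non-straight for $\sigma^2\le c\sqrt{d\log K}$. In particular, it is non-straight for the empirical distribution of the sample ($\sigma=0$). If also $\log K\le d^{1/5}$, the straightness defect for the empirical distribution is $\exp(-\Theta(\sqrt{d/\log K}))$.
\end{abstract}

\noindent\textbf{Keywords:} rectified flow; reflow; Gaussian mixtures; concentration of distances.

\section{Introduction}

Rectified flow and flow matching \cite{LGL,Lipman,AV} generate samples by solving an ODE that carries Gaussian noise to the data. The ODE is cheap to solve when its trajectories are straight, and the reflow procedure of \cite{LGL} tries to straighten them by retraining on the model's own noise--sample pairs. In experiments, one retraining does nearly all the work. Lee, Lin and Fanti \cite{LLF} gave a heuristic explanation based on high dimension.

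Pham, Roy, Rinaldo and Sarkar \cite{PRRS} settled the worst case for isotropic Gaussian mixtures. Let $D_{\max}$ be the largest distance between two means and $\sigma^2$ the variance of each component. They proved that two-step RF is straight if $D_{\max}^2<16\pi\sigma^2$, and that $16\pi$ is optimal in dimension at least three. Their positive result does not reach well-separated clusters or training sets, and their counterexample has a very large number of specially placed and weighted components. In this paper we determine what happens for typical high-dimensional data.

\paragraph*{Rectified flows}
Given a coupling $(X_0,X_1)$, put $X_t=(1-t)X_0+tX_1$ and $v_t(z)=\E[X_1-X_0\mid X_t=z]$. One rectification solves $\dot Z_t=v_t(Z_t)$ with $Z_0=X_0$ and returns the coupling $(Z_0,Z_1)$. We start from the independent coupling of $\gamma=\mathcal N(0,I_d)$ and
\begin{equation}\label{eq:target}
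p_\sigma=\frac1K\sum_{i=1}^K\mathcal N(\mu_i,\sigma^2I_d),\qquad K\ge2,\quad\sigma\ge0,
\end{equation}
with distinct means. When the means are data points, $p_\sigma$ is their Gaussian kernel density estimate and $p_0$ is their empirical distribution. The first flow (1-RF) gives a coupling $(X,T(X))$, and rectifying this coupling gives the second flow (2-RF). All velocity fields are exact. We ask two questions.

(i) Is 2-RF straight for a typical high-dimensional data set?

(ii) When it is not, how large is the failure?

\smallskip
Our contributions, all for the targets \eqref{eq:target}, are the following.
\begin{enumerate}
\item We give a straightness criterion that allows arbitrary separation. If $D_{\min}$ is the smallest distance between two means, then $D_{\max}^2-D_{\min}^2\le\sigma^2/50$ suffices (Theorem~\ref{thm:straight}).
\item We find a local obstruction. When the means are nearly equidistant, a single quadruple with a certain pattern of distances makes 2-RF non-straight for all small $\sigma$ (Theorem~\ref{thm:twist}).
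\item If all squared distances agree up to a relative error $\ve\le1/100$, then for every $\sigma\ge0$ all crossings disappear once a set of seeds of probability $CKe^{-c/\ve}$ is removed (Theorem~\ref{thm:approx}).
\item For random means with independent sub-Gaussian coordinates, and $\log K$ at most a small multiple of the effective dimension, we locate the transition to non-straightness up to constant factors (Theorem~\ref{thm:random}). For isotropic empirical distributions with $C\le\log K\le d^{1/5}$, we prove upper and lower bounds on the defect with exponents of the same order (Corollary~\ref{cor:empirical}).
\end{enumerate}
In the last setting, then, the prediction of \cite{LLF} holds with an error exponentially small in a power of $d$, although exact straightness fails with high probability.

\medskip
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, and $|\cdot|_1,|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms. The space $V$ is $\R^K$ modulo constant vectors, with the norm $\|q\|=\max_kq_k-\min_kq_k$. The same symbol denotes operator norms on $V$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. Throughout, $X\sim\gamma$.

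\section{Background and Preliminaries}

\subsection{Straight couplings and the straightness defect}

The \emph{chord map} of the 1-RF coupling is $H_t(x)=(1-t)x+tT(x)$. We call $x$ a \emph{seed}.

\begin{defi}[\cite{LGL,PRRS}]
The \emph{straightness defect} is
\[
S=\int_0^1\E\big|T(X)-X-\E[T(X)-X\mid H_t(X)]\big|^2\,dt .
\]
We say that 2-RF is \emph{straight} if $S=0$.
\end{defi}

The defect is the minimal training loss of the second round. If it vanishes, the chords $t\mapsto H_t(X)$ solve the 2-RF equation. This happens, for example, when $H_t$ is injective for every $t<1$.

\subsection{Reduction to a softmax flow}

For $s\ge0$, let $h(s)=h(s,x)$ solve
\begin{equation}\label{eq:h}
h'=\sum_iw_i\mu_i,\quad h(0)=x,\qquad w=\softmax(sg),\qquad g_i=\ip{h,\mu_i}-\tfrac s2|\mu_i|^2 .
\end{equation}
This equation does not involve $\sigma$, which only determines the horizon $\tau=1/\sigma\in(0,\infty]$. Put
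\[
m(x)=\lim_{s\uparrow\tau}\frac{h(s,x)-x}{s},
\]
a point in the convex hull of the means. For $\sigma=0$, Lemma~\ref{lem:commit} gives the almost sure existence of the limit in all cases that we use. The following change of variables is standard; it also appears in \cite{PRRS}.

\begin{lemma}\label{lem:reduce}
For each $s$, $h(s,X)$ has the law of $s\mu_I+G$, where $I$ is a uniform index and $G\sim\gamma$ is independent of $I$. Moreover, $T(x)=\sigma x+m(x)$, and $H_t$ is a positive multiple of $x\mapsto x+rm(x)$ for $t<1$, where $r=t/(1-t+t\sigma)$. Finally,
\begin{equation}\label{eq:defect}
S=\int_0^\tau\E\big|m(X)-\E[m(X)\mid X+rm(X)]\big|^2\,dr .
\end{equation}
\end{lemma}

\begin{defi}
The means are \emph{$(b,\ve)$-equidistant} if
\[
|\mu_i-\mu_j|^2=2b^2(1+E_{ij}),\qquad |E_{ij}|\le\ve\qquad(i\ne j).
\]
We set $E_{ii}=0$.
\end{defi}

Multiplying the means and $\sigma$ by a common factor multiplies $m$ and $S$ by that factor. \emph{We therefore take $b=1$ in all proofs and auxiliary results.} Then $g_i'=\frac12\sum_jw_j(|\mu_j|^2-|\mu_i-\mu_j|^2)$, so $g$ solves a closed equation in $V$:
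\begin{equation}\label{eq:g}
g'=(I-E)\softmax(sg).
\end{equation}
Its linearization is
\begin{equation}\label{eq:lin}
\delta'=s(I-E)J_w\delta,\qquad (J_w\delta)_k=w_k(\delta_k-\ip{w,\delta}).
\end{equation}
Note that $|J_w\delta|_1\le\|\delta\|$, and that $|J_w\delta|_1\le2(1-w_i)\|\delta\|$ for every $i$.

We call a solution \emph{committed to $i$ at time $s$} if $g_i-g_k\ge s/2$ for all $k\ne i$. In that case $1-w_i\le Ke^{-s^2/2}$.

\begin{lemma}\label{lem:commit}
Let $\ve\le1/100$. A solution of \eqref{eq:g} that is committed to $i$ at a time $s$ with $Ke^{-s^2/2}\le1/10$ stays committed to $i$. The same holds with $E$ replaced by $0$. The trajectory with seed $X$ is committed to some index at time $s$ with probability at least $1-Ke^{-s^2/17}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\paragraph*{Related work}
The map $T$ is the heat flow transport of Kim and Milman \cite{KM}. Bansal et al.\ \cite{BRRS} proved that 2-RF is straight for Gaussians, for two-component isotropic mixtures, and when $D_{\max}^2\le4\sigma^2$. Our use of a global inverse function theorem for the chord map follows their work. For smooth strongly log-concave targets, a condition number below $e^{4\pi}$ suffices \cite{WXLZ,PRRS}, and \cite{PRRS} shows that this is optimal for $d\ge3$. For finite targets, Pierret et al.\ \cite{PHHD} studied the cells of $T$ and showed that $T$ can be non-monotone, which does not by itself imply non-straightness. Chambolle and Hertrich \cite{CH} studied limits of reflow combined with minibatch optimal transport. The capture of trajectories by single data points, of which Lemma~\ref{lem:commit} is an elementary form, is well known; see \cite{BBDM,PHHD}.

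The closest work is \cite{PRRS}, from which we take the idea that successive non-commuting stretches can reverse a direction. There the stretches are built into the means and weights. Here they arise from random fluctuations of the distances.

\section{The spread of distances and straightness}

\begin{thm}[Straightness criterion]\label{thm:straight}
For the equal-weight mixture \eqref{eq:target} with $\sigma>0$, suppose that
\[
D_{\max}^2-D_{\min}^2\le\frac{\sigma^2}{50}.
\]
Then every chord map $H_t$ is injective, and 2-RF is straight.
\end{thm}

The criterion of \cite{PRRS} bounds the total rotation of a vector by adding up the largest rotation possible at each time. That bound grows like $D_{\max}^2/\sigma^2$ even for a regular simplex. We use a maximum principle instead.

Suppose first that $E=0$. Then \eqref{eq:lin} is the backward equation of a Markov chain on the components. In state $k$ a clock rings at rate $sw_k$, and the state is then redrawn from $w$. Since the mixture weights are equal, one component leads at all times, and its first ring has the largest density at all times. This prevents the chain from reversing any vector. The main work is to make this argument stable under a perturbation $E$, with constants that depend neither on $K$ nor on the exponentially large stretching of the flow. The result is the following estimate.

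\begin{prop}\label{prop:key}
Let $0<\tau_0\le\tau<\infty$, and let $E$ have entries bounded in absolute value by $\ve$, where $\ve\tau_0^2\le1/200$. Let $\Phi:V\to V$ be the flow from time $0$ to time $\tau$ of
\[
g'=(I-\mathbf 1_{\{s\le\tau_0\}}E)\softmax(sg).
\]
Then for all $\eta>0$ and $q,\bar q\in V$,
\[
\eta\,\|\Phi(q)-\Phi(\bar q)\|\le2\,\big\|q-\bar q+\eta(\Phi(q)-\Phi(\bar q))\big\| .
\]
\end{prop}

Theorem~\ref{thm:straight} follows from the case $\tau_0=\tau$, and the case $\tau_0<\tau$ is used in Section~\ref{sec:approx}. The proofs are in Appendix~\ref{app:straight}.

\section{Sharpness of the criterion}

Let $e$ be the symmetric $4\times4$ matrix with
\[
e_{13}=14,\qquad e_{14}=7,\qquad e_{24}=18,\qquad e_{12}=e_{23}=e_{34}=0,\qquad e_{ii}=0 .
\]

\begin{thm}[A four-point obstruction]\label{thm:twist}
There are absolute constants $\ve_0,\beta,C>0$ with the following property. Suppose that the means in \eqref{eq:target} are $(b,\ve_0)$-equidistant and that four of them, labelled $1,\dots,4$, satisfy
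\begin{equation}\label{eq:twist}
|E_{ij}-\lambda e_{ij}|\le\beta\lambda\qquad(1\le i,j\le4)
\end{equation}
for some $\lambda>0$. Then 2-RF is non-straight whenever $0\le\sigma^2\le\lambda b^2/C$. For $\sigma=0$,
\[
S\ge b\,\exp\big(-C/\lambda-C\log^2K\big).
\]
\end{thm}

For every small $\lambda$ there is a tetrahedron in $\R^3$ with $E=\lambda e$, and it has $D_{\max}^2-D_{\min}^2=36\lambda b^2$. Hence Theorem~\ref{thm:straight} is sharp up to its constant, even arbitrarily close to a regular simplex.

The proof follows a trajectory whose posterior is first shared among components $1,2,3,4$, then among $1,2,3$, and finally between $1$ and $2$. During each tie, nearby trajectories are stretched by the graph Laplacian of $e$ on the tied components. The first two stretches together reverse the direction $\mu_1-\mu_2$. Moving the seed in that direction therefore sends the sample to $\mu_2$, and moving it the other way sends the sample to $\mu_1$. The resulting chords cross. Details are in Appendix~\ref{app:twist}.

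\section{Approximate straightness}\label{sec:approx}

The obstruction needs a tie that lasts until $s^2$ is of order $1/\lambda$, which is a rare event. The next theorem shows that every crossing involves a rare seed.

\begin{thm}\label{thm:approx}
Suppose that the means in \eqref{eq:target} are $(b,\ve)$-equidistant, with $0<\ve\le1/100$.
\begin{enumerate}[label=(\alph*)]
\item For every $\sigma\ge0$ there is a Borel set $\mathcal G$ with $\gamma(\mathcal G^c)\le CKe^{-c/\ve}$ on which $H_t$ is injective for all $t<1$. Moreover, $S\le CbK^2e^{-c/\ve}$.
\item For $\sigma=0$, we also have $S\le Cb\,\ve\sqrt{\log K}$.
\end{enumerate}
\end{thm}

Part (a) is informative when $\log K$ is small compared with $1/\ve$, while (b) is informative for all $K$. Indeed, for $\sigma=0$ and $K\ge16$, the independent coupling has defect at least $cb\sqrt{\log K}$. To see this with $b=1$, note that $I$ and $G+r\mu_I$ have mutual information at most $2r^2$. By Fano's inequality, every decoder then errs with probability at least $1/2$ when $r^2\le(\log K)/8$. So by (b), the first rectification shrinks the defect by a factor $O(\ve)$. The theorem is proved in Appendix~\ref{app:approx}.

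\section{Random high-dimensional data}

Let $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_d)$ be positive definite. Let $\mu_i=\Sigma^{1/2}z_i$, where the $Kd$ entries $z_{ik}$ are independent, with mean $0$, variance $1$ and sub-Gaussian norm at most $\kappa$. After a rotation, this includes centered Gaussian samples with any nondegenerate covariance. Put
\[
\sigma_*^2=\|\Sigma\|_{\mathrm F}\sqrt{\log K},\qquad N=\frac{\tr\Sigma}{\sigma_*^2}.
\]

\begin{thm}[The threshold for random means]\label{thm:random}
There are $c,C>0$, depending only on $\kappa$, such that the following holds. Suppose that
\[
C\le\log K\le c\,\|\Sigma\|_{\mathrm F}^2/\|\Sigma\|_{\mathrm{op}}^2 .
\]
Then with probability at least $1-2/K$, the mixtures \eqref{eq:target} satisfy all of the following.
\begin{enumerate}[label=(\alph*)]
\item 2-RF is straight for every $\sigma\ge C\sigma_*$.
\item 2-RF is non-straight for every $0\le\sigma\le c\sigma_*$.
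\item For every $\sigma\ge0$, $\ S\le C\sqrt{\tr\Sigma}\,K^2e^{-cN}$.
\item For $\sigma=0$, $\ \sqrt{\tr\Sigma}\,e^{-CN-C\log^2K}\le S\le C\sqrt{\tr\Sigma\,\log K}/N$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:random}. For $\Sigma=I_d$ we have $\sigma_*^2=\sqrt{d\log K}$ and $N=\sqrt{d/\log K}$. Straightness thus persists until $D_{\max}^2/\sigma^2$ is of order $\sqrt{d/\log K}$, compared with $16\pi$ in the worst case.

If $\log K\le d^{1/5}$, then $N\ge\max(\log^2K,d^{2/5})$. The remaining factors in (c) and (d) can then be absorbed into the exponents, which gives the following.

\begin{cor}\label{cor:empirical}
Let $\Sigma=I_d$, $\sigma=0$ and $C\le\log K\le d^{1/5}$. With probability at least $1-2/K$,
\[
\exp\big(-C\sqrt{d/\log K}\big)\le S\le\exp\big(-c\sqrt{d/\log K}\big),
\]
where $c,C$ depend only on $\kappa$.
\end{cor}

\section{Conclusion}

For equal-weight mixtures with random high-dimensional means, straightness of 2-RF is governed by the fluctuations of the squared distances, measured against $\sigma^2$. These fluctuations destroy exact straightness for the empirical distribution, but they leave only a very small defect.

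The results have several limits. The threshold is located only up to constants, and the exponential upper bound is vacuous once $\log K$ exceeds order $d^{1/3}$ in the isotropic case. The bounds concern the defect of the coupling. We do not address uniqueness of the 2-RF equation when the defect is positive. Unequal weights, learned velocity fields, and data whose distances do not concentrate are not covered.

\appendix

\section{Proofs of Lemmas~\ref{lem:reduce} and \ref{lem:commit}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $\varrho_t^2=(1-t)^2+t^2\sigma^2$ and $s_t=t/\varrho_t$, so that $s_t$ increases from $0$ to $\tau$. Given the label $I=i$, we have $X_t\sim\mathcal N(t\mu_i,\varrho_t^2I_d)$ and
\[
\E[X_1-X_0\mid X_t=z,\,I=i]=\mu_i+\frac{\dot\varrho_t}{\varrho_t}(z-t\mu_i)=\frac{\dot\varrho_t}{\varrho_t}z+\varrho_t\dot s_t\,\mu_i .
\]
The posterior of $I$ given $X_t=\varrho_th$ is the vector $w$ in \eqref{eq:h}, with $s=s_t$. Hence $Z_t=\varrho_th(s_t,X)$. The law of $h$ follows because $Z_t$ has the law of $X_t$ \cite{LGL}.

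Letting $t\uparrow1$ gives $T(x)=\sigma x+m(x)$, so $H_t(X)=(1-t+t\sigma)W$ with $W=X+rm(X)$. Finally,
\[
T(X)-X=(\sigma-1)W+\frac{m(X)}{1-t+t\sigma},\qquad dr=\frac{dt}{(1-t+t\sigma)^2},
\]
which gives \eqref{eq:defect}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:commit}]
While the solution is committed, $w_i\ge0.9$, so $(g_i-g_k)'\ge0.8-2\ve>1/2$. Thus it stays committed.

For the last claim, write $h=s\mu_I+G$. Given $I=i$, the gap $g_i-g_k$ is normal with mean $s(1+E_{ik})$ and variance $2(1+E_{ik})$. It is below $s/2$ with probability at most $\exp(-0.49^2s^2/4.04)\le e^{-s^2/17}$. Take a union bound over $k$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:key} and Theorem~\ref{thm:straight}}\label{app:straight}

\subsection{A Markov chain with a leading state}

Let $a\ge0$ be continuous on $[0,\tau]$. Let $\tl_1,\dots,\tl_K\ge0$ be Lipschitz functions with $\tl_1\equiv0$ and $\tl_k(0)=0$. Define
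\[
a_k=ae^{-\tl_k},\qquad \pi_k=\frac{e^{-\tl_k}}{\sum_je^{-\tl_j}},\qquad (A\delta)_k=a_k(\delta_k-\ip{\pi,\delta}),\qquad F(s)=e^{-\int_0^sa}.
\]
We assume that
\begin{equation}\label{eq:order}
d_k:=\tl_k'-(a-a_k)\ge0\quad\text{almost everywhere, for all }k .
\end{equation}
The matrix $-A$ generates a Markov chain whose clock rings at rate $a_k$ in state $k$, after which the state is redrawn from $\pi$. Let $P(s,u)$, $s\le u$, be its transition matrices, and put $P_s=P(0,s)$. Solutions of $\delta'=A\delta$ satisfy $\delta(s)=P(s,u)\delta(u)$.

\begin{lemma}\label{lem:chain}
Under \eqref{eq:order}, the following hold on $V$.
\begin{enumerate}[label=(\roman*)]
\item $\|P(s,u)\|\le1$ and $\|P(s,u)^{-1}\|\le F(s)/F(u)$.
\item $\|\eta(\eta I+P_\tau)^{-1}\|\le1$ for every $\eta>0$.
\item $\|P_s-P_\tau\|\le2F(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound holds because $P(s,u)$ is stochastic. If $\delta'=A\delta$, then $Q=F\delta$ satisfies $Q_k'=(a-a_k)(\ip{\pi,Q}-Q_k)$ modulo constants. Since $a\ge a_k$, the norm $\|Q\|$ does not increase. This is the second bound.

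(ii) Starting from state $i$, the first ring has density $f_i(s)=a_i(s)e^{-\int_0^sa_i}$. By \eqref{eq:order}, $f_i(s)=f_1(s)e^{-\int_0^sd_i}\le f_1(s)$. Conditioning on the first ring gives
\[
(P_\tau)_{ik}=\mathbf 1_{\{i=k\}}e^{-\int_0^\tau a_i}+\int_0^\tau f_i(s)\,\big(\pi(s)^\top P(s,\tau)\big)_k\,ds .
\]
Therefore $(P_\tau)_{ik}\le(P_\tau)_{1k}$ for $k\ne i$. For any vector $q$,
\[
(P_\tau q)_i-(P_\tau q)_1=\sum_{k\ne i}\big((P_\tau)_{1k}-(P_\tau)_{ik}\big)(q_i-q_k).
\]
This is nonnegative if $q_i=\max q$ and nonpositive if $q_i=\min q$. So $P_\tau q$ is at least as large at a maximizer of $q$ as at a minimizer. It follows that $\|\eta q+P_\tau q\|\ge\eta\|q\|$.

(iii) A row $\psi$ of $P_s$ satisfies the forward equation
\[
\psi_k'=-a_k(\psi_k-\ip{\pi,\psi})=-aF\nu_k,\qquad\nu_k:=e^{-\tl_k}(\psi_k-\ip{\pi,\psi})/F .
\]
Differentiation gives $\nu_k'=-d_k\nu_k-e^{-\tl_k}\ip{\pi,\psi}'/F$. The last term is proportional to $\pi_k$, and $\sum_k\nu_k\equiv0$. Hence
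\[
\nu_k'=-d_k\nu_k+\pi_k\sum_jd_j\nu_j .
\]
Because $d_k\ge0$, the norm $|\nu|_1$ does not increase, and $|\nu(0)|_1\le2$. Each row of $P_s-P_\tau$ thus has $\ell^1$ norm at most $2\int_s^\tau aF\le2F(s)$. Each row also sums to zero, so every entry of $(P_s-P_\tau)q$ is at most $F(s)\|q\|$ in absolute value.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

Increasing $\ve$, we may assume that $\ve\tau_0^2=1/200$. Fix a solution $g$, and label the components so that $g_1(\tau_0)$ is maximal. Put $a=sw_1$ and $\ell_k=s(g_1-g_k)=\log(w_1/w_k)$. Then $\ell_k(0)=0$ and
\begin{equation}\label{eq:ell}
\ell_k'=\frac{\ell_k}s+a(1-e^{-\ell_k})+\xi_k,\qquad|\xi_k|\le2\ve s\,\mathbf 1_{\{s\le\tau_0\}} .
\end{equation}

\step{Step 1: A nearby chain with a leading state.}
Let $t_k$ be the first time at which $\ell_k=1/100$, or $\tau_0$ if this does not happen before $\tau_0$. We claim that on $[t_k,\tau]$,
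\begin{equation}\label{eq:super}
\ell_k\ge0\qquad\text{and}\qquad\ell_k'\ge a(1-e^{-\ell_k})\quad\text{almost everywhere.}
\end{equation}
If $t_k<\tau_0$, this holds because $\ell_k/s\ge|\xi_k|$ whenever $\ell_k\ge1/100=2\ve\tau_0^2$. If $t_k=\tau_0$, it holds because $\ell_k(\tau_0)\ge0$ and $\xi_k$ vanishes afterwards.

Set $\tl_k=\ell_k$ on $[t_k,\tau]$. On $[0,t_k]$, let $\tl_k$ solve \eqref{eq:ell} without $\xi_k$, backward from the value $\ell_k(t_k)\in[0,1/100]$. The function $y=\tl_k/s$ solves the regular equation $y'=w_1(1-e^{-sy})$, so it is nonnegative and nondecreasing. Hence $\tl_k$ is Lipschitz, $\tl_k(0)=0$, and $0\le\tl_k\le1/100$ on $[0,t_k]$. Also $\tl_1\equiv0$. Together with \eqref{eq:super}, this shows that \eqref{eq:order} holds on $[0,\tau]$.

On $[0,t_k]$, both $\ell_k$ and $\tl_k$ are at most $1/100$. Therefore
\[
(\ell_k-\tl_k)'=(1/s+a\chi)(\ell_k-\tl_k)+\xi_k\qquad\text{with }\chi\ge e^{-1/100}\ge\tfrac12 .
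\]
Solving backward from $t_k$ gives, for all $k$ and $s$,
\[
|\ell_k(s)-\tl_k(s)|\le R(s):=\mathbf 1_{\{s\le\tau_0\}}\int_s^{\tau_0}2\ve u\,e^{-\frac12\int_s^ua}\,du .
\]
We have $R\le1/200$. By Fubini's theorem, $\int_0^\tau aR\le2\ve\tau_0^2=1/100$.

\step{Step 2: The linearized equation.}
Since $sw_k=ae^{-\ell_k}$, we have $|sw_k-a_k|\le2aR$. Since $w_k\ge e^{-2R}\pi_k$, we have $|\ip{w-\pi,\delta}|\le2R\|\delta\|$. Each entry of $(sJ_w-A)\delta$ is thus at most $4aR\|\delta\|$ in absolute value, and $\|sJ_w-A\|\le8aR$. Also $\|sEJ_w\|\le2\ve s$. So the linearization along $g$ has the form
\[
\delta'=(A+B)\delta,\qquad\int_0^\tau\|B\|\le\frac8{100}+\frac1{200}=0.085 .
\]
By Lemma~\ref{lem:chain}(i) and Gronwall's inequality, applied backward and forward in time,
\begin{equation}\label{eq:gron}
\|\delta(s)\|\le e^{0.085}\|\delta(\tau)\|,\qquad F(s)\|\delta(s)\|\le e^{0.085}\|\delta(0)\| .
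\end{equation}
Put $y=\delta(0)+\eta\delta(\tau)$ and $U=\eta(\eta I+P_\tau)^{-1}$. Duhamel's formula $\delta(0)=P_\tau\delta(\tau)-\int_0^\tau P_sB\delta\,ds$ gives
\[
\eta\,\delta(\tau)=Uy+\int_0^\tau UP_s\,B\delta\,ds .
\]
Now $UP_s=\eta(I-U)+U(P_s-P_\tau)$, so $\|UP_s\|\le2\eta+2F(s)$ by Lemma~\ref{lem:chain}(ii) and (iii). Using \eqref{eq:gron} and $2(0.085)e^{0.085}<1/5$, we get
\[
\eta\|\delta(\tau)\|\le\|y\|+\tfrac15\big(\eta\|\delta(\tau)\|+\|\delta(0)\|\big)\le\tfrac65\|y\|+\tfrac25\eta\|\delta(\tau)\| .
\]
Hence
\begin{equation}\label{eq:local}
\eta\|\delta(\tau)\|\le2\|y\|,\qquad\|\delta(0)\|\le3\|y\| .
\end{equation}

\step{Step 3: From derivatives to differences.}
Hadamard's theorem \cite{Pl} states that a $C^1$ self-map of a finite-dimensional normed space is a diffeomorphism if its derivative has a uniformly bounded inverse. By \eqref{eq:local}, it applies to $\mathrm{Id}+\eta\Phi$. Again by \eqref{eq:local}, the derivative of $\eta\Phi\circ(\mathrm{Id}+\eta\Phi)^{-1}$ has norm at most $2$ everywhere on $V$. This map is therefore $2$-Lipschitz, which is the claim. \qed

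\subsection{Proof of Theorem~\ref{thm:straight}}

Scale so that $D_{\max}^2+D_{\min}^2=4$. The means are then $(1,\ve)$-equidistant with $\ve=(D_{\max}^2-D_{\min}^2)/4$, and $\ve\tau^2\le1/200$.

The maps $H_0$ and $H_1=\sigma h(\tau,\cdot)$ are injective. Suppose that $x+rm(x)=\bar x+rm(\bar x)$ with $0<r<\tau$. Then
\[
x-\bar x+\eta\big(h(\tau,x)-h(\tau,\bar x)\big)=0,\qquad\eta=\frac r{\tau-r}.
\]
Taking inner products with the means, the corresponding solutions $g,\bar g$ satisfy
\begin{equation}\label{eq:cross}
g(0)-\bar g(0)+\eta\big(g(\tau)-\bar g(\tau)\big)=0 .
\end{equation}
Proposition~\ref{prop:key} gives $g(\tau)=\bar g(\tau)$ in $V$, and hence $g(0)=\bar g(0)$ in $V$. The two trajectories have the same weights $w$ at all times. Thus $m(x)=m(\bar x)$ and $x=\bar x$. \qed

\section{Proof of Theorem~\ref{thm:twist}}\label{app:twist}

We take $\beta\le1$, so that $17\lambda\le\ve_0$ by \eqref{eq:twist}. Write $v=\mu_1-\mu_2$, $\Gamma_k=g_1-g_k$ and $\ell_k=s\Gamma_k$.

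\subsection{Two stretches that reverse a direction}

For $n\le4$, let $L_n$ be the Laplacian $(L_nq)_k=\sum_{j\le n}e_{kj}(q_k-q_j)$ on $\R^n$. For $0<u_4<u_3$, define a linear functional on $\R^4$ by
\[
\mathcal L(z)=(1,-1,0)\,\exp\Big(\frac{u_3^2-u_4^2}6L_3\Big)\Big[\exp\Big(\frac{u_4^2}8L_4\Big)z\Big]_{1,2,3},
\]
where the brackets keep the first three coordinates.

\begin{lemma}\label{lem:reverse}
One can choose $u_4,u_3$ so that $\mathcal L(z_0)<0$, where $z_0=(1,-1,0,0)$.
\end{lemma}

\begin{proof}
The vector $f=(2,3,-1,-4)$ satisfies $L_4f=42f$. Since $L_4\succeq0$ has trace $78$, the eigenvalue $42$ is simple and is the largest. We have $\ip{f,z_0}=-1$ and $f_1-f_3=3$. So for large $u_4$, the vector $y=\exp(u_4^2L_4/8)z_0$ has $y_1-y_3<0$. Next, $L_3=14\,(1,0,-1)^\top(1,0,-1)$, which gives
\[
\mathcal L(z_0)=y_1-y_2+\tfrac12\big(e^{14(u_3^2-u_4^2)/3}-1\big)(y_1-y_3).
\]
This is negative for large $u_3$.
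\end{proof}

Fix such $u_4,u_3$, and put $u_2=u_3+1$. These are absolute constants.

\subsection{Seeds with three successive ties}

Set
\[
\tau_1=\frac{u_2}{\sqrt\lambda},\qquad\theta_3=\frac{u_2-u_3}2,\qquad\theta_4=\theta_3+\frac{u_3-u_4}3,\qquad M=\lambda^{-1/2}+\log K .
\]
Let $\mathcal A$ be the closed set of seeds whose gaps at time $\tau_1$ satisfy
\begin{equation}\label{eq:A}
|\Gamma_2|\le\lambda/\tau_1,\qquad|\Gamma_k-\theta_k\lambda^{-1/2}|\le1\quad(k=3,4),\qquad\Gamma_k\ge M+2\tau_1\quad(k>4).
\end{equation}

\begin{lemma}\label{lem:mass}
If $\ve_0$ is small enough, then $\gamma(\mathcal A)\ge e^{-CM^2}$.
\end{lemma}

\begin{proof}
Write $h(\tau_1)=\tau_1\mu_I+G$ and condition on $I=1$, which has probability $1/K$. Then $\Gamma_k=\tau_1(1+E_{1k})+\ip{G,\mu_1-\mu_k}$. Let $\Pi$ be the orthogonal projection onto the span of $\mu_1-\mu_k$, $k=2,3,4$. The Gram matrix of these three vectors has eigenvalues bounded above and away from zero. So the conditions on $\Gamma_2,\Gamma_3,\Gamma_4$, which involve only $\Pi G$, hold with probability at least $e^{-C/\lambda}$. They imply $|\Pi G|\le CM$.

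If $K>4$, put $\zeta_k=(I-\Pi)(\mu_1-\mu_k)$ for $k>4$. The remaining conditions then hold once $\ip{G,\zeta_k}\ge C_1M$ for all $k>4$, with $C_1$ a large constant. This event is independent of $\Pi G$.

The number $\ip{\zeta_k,\zeta_5}$ is a continuous function of the distances among at most six means, and it equals $\frac14+\mathbf 1_{\{k=5\}}$ when $E=0$. Hence it is at least $1/5$. For a large constant $C_2$, the symmetric set $\mathcal B=\{y:\max_k|\ip{y,\zeta_k}|\le C_2M\}$ has Gaussian measure at least $1/2$. Its translate by $y_0=5(C_1+C_2)M\zeta_5$ lies in the required event. By symmetry of $\mathcal B$,
\[
\gamma(\mathcal B+y_0)=e^{-|y_0|^2/2}\int_{\mathcal B}\cosh\ip{y,y_0}\,d\gamma(y)\ge e^{-CM^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:flip}
There are absolute constants $\ve_0,\beta,C>0$ and $\omega\in(0,1/2)$ such that the following holds under the hypotheses of Theorem~\ref{thm:twist}. Every $x\in\mathcal A$ satisfies $|\ip{x,v}|\le1$, and there is a number $\rho\in[e^{-C/\lambda},1/4]$, depending on $x$, such that
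\[
|m(x-\rho y)-\mu_1|\le\omega/4,\qquad|m(x+\rho y)-\mu_2|\le\omega/4
\]
whenever $|y-v|\le\omega$ and $\sigma^2\le\lambda/C$. For $\sigma=0$, both left-hand sides vanish.
\end{lemma}

\begin{proof}
Consider any sequence of configurations with $\ve_0\to0$ and $\beta\to0$, and hence $\lambda\to0$. The numbers $K,d$ and the points $x\in\mathcal A$, $y$ may vary along it. It suffices to prove that the conclusions eventually hold, with constants that do not depend on the sequence. We may pass to subsequences freely.

\step{Step 1: The ties.}
Since $|\Gamma_k'|\le2$, we have $\Gamma_k\ge M$ on $[0,\tau_1]$ for $k>4$. Therefore
\begin{equation}\label{eq:others}
\sum_{k>4}w_k\le Ke^{-sM}\le e^{-1/\sqrt\lambda}\qquad(1\le s\le\tau_1).
\end{equation}
For $k\le4$ and $1\le s\le\tau_1$, it follows that $|(Ew)_k|\le20\lambda$. We also have
\begin{equation}\label{eq:ell2}
\ell_k'=\ell_k/s+s\big[w_1-w_k-(Ew)_1+(Ew)_k\big].
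\end{equation}

We first show that $\min_{k\le4}\ell_k>-1000\lambda$ on $[1,\tau_1]$. This holds at $\tau_1$. If it fails, consider the last time at which the minimum equals $-1000\lambda$, and a minimizing index $k$. There $w_k\ge1/5$ and $w_1-w_k\le-100\lambda$, so $\ell_k'<0$. This contradicts the choice of the time. In particular, $w_1\ge1/5$ on $[1,\tau_1]$. Now \eqref{eq:ell2} gives, for $k\le4$ on this interval,
\begin{equation}\label{eq:escape}
\ell_k'\ge\frac s{20}\min(\ell_k,1)\qquad\text{whenever }\ell_k\ge1000\lambda .
\end{equation}
Since $|\ell_2(\tau_1)|\le\lambda$, we conclude that $|\ell_2|\le1000\lambda$ on $[1,\tau_1]$.

For $k=3,4$, let $s_k$ be the first time in $[1,\tau_1]$ with $\ell_k\ge1000\lambda$. Use the slow time $u=\sqrt\lambda\,s$, and assume that $\sqrt\lambda\,s_k\to\bar u_k$. We have $|\ell_k|\le1000\lambda$ on $[1,s_k)$. By \eqref{eq:escape}, $\ell_k\to\infty$ at each fixed $u>\bar u_k$. So for almost every $u\in(0,u_2)$, the weights converge to the uniform law on $\{1,2\}\cup\{k\in\{3,4\}:\bar u_k>u\}$. Let $n(u)$ be the size of this set.

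Integrate $\Gamma_k'=w_1-w_k+O(\lambda)$ from $s_k$ to $\tau_1$. Here $\Gamma_k(s_k)\ge0$, and $\Gamma_k(s_k)\to0$ if $\bar u_k>0$. By \eqref{eq:A},
\[
\theta_k\ge\int_{\bar u_k}^{u_2}\frac{du}{n(u)},\qquad\text{with equality if }\bar u_k>0 .
\]
If $\bar u_4\ge\bar u_3$, then $\theta_3\ge(u_2-\bar u_4)/2$. This forces $\bar u_4>0$ and then $\theta_4\le\theta_3$, which is false. So $\bar u_3>\bar u_4$, and the equality for $k=3$ gives $\bar u_3=u_3$. The inequality for $k=4$ gives $\bar u_4\ge u_4>0$, and the equality then gives $\bar u_4=u_4$. The tied indices are thus $1,\dots,n(u)$, where $n(u)=4,3,2$ on $(0,u_4)$, $(u_4,u_3)$, $(u_3,u_2)$ respectively.

Finally consider $s\in[0,1]$. The difference $w_1-w_k$ has the sign of $\Gamma_k$, so $|\Gamma_k(s)|\le|\Gamma_k(1)|+2\ve_0=o(1)$ for $k\le4$. In particular, $\ip{x,v}=\Gamma_2(0)=o(1)$.

\step{Step 2: The linearized flow.}
Let $F(s)=\exp(-\int_0^s\varsigma\,w_1(\varsigma)\,d\varsigma)$. If $\delta$ solves \eqref{eq:lin}, then modulo constants $Q=F\delta$ solves
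\begin{equation}\label{eq:Q}
Q_k'=-s(w_1-w_k)(Q_k-\ip{w,Q})-s(EJ_wQ)_k .
\end{equation}
Regard \eqref{eq:Q} as an equation in $\R^K$. We claim that its forward propagators within $[0,\tau_1]$ are bounded in $\ell^\infty$ by an absolute constant.

This is clear on $[0,1]$. On $[1,\tau_1]$, use the norm $|Q|_*=\max(\max_{k\le4}|Q_k|,\frac12\max_{k>4}|Q_k|)$. By \eqref{eq:others}, $|\ip{w,Q}|\le(1+\lambda)|Q|_*$. Suppose that $Q_k=|Q|_*$ with $k\le4$. Then $-C\lambda\le w_1-w_k\le1$ and $|(EJ_wQ)_k|\le C\lambda|Q|_*$, so $Q_k'\le C\lambda s|Q|_*$. Suppose instead that $Q_k=2|Q|_*$ with $k>4$. Then $w_1-w_k\ge1/6$, so $Q_k'\le s(-\frac1{12}+4\ve_0)|Q|_*\le0$. Negative coordinates are treated in the same way. Since $\lambda\tau_1^2=u_2^2$, Gronwall's inequality proves the claim.

Now suppose that $|Q(0)|_\infty$ is bounded and that the first four coordinates of $Q(0)$ converge to $z\in\R^4$. By Step 1, these coordinates change by $o(1)$ on $[0,1]$. Afterwards, as long as $k$ is tied, $w_1-w_k=O(\lambda)$, so $Q_k$ is uniformly Lipschitz in $u$. We may assume that the tied coordinates converge.

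Integrate \eqref{eq:ell2} over a compact interval of positive slow times on which $k$ is tied. The terms $\ell_k'$ and $\ell_k/s$ contribute $o(1)$. So the bounded functions $\lambda^{-1}(w_1-w_k)$ converge weak-$*$ to $(\deg_1-\deg_k)/n$, where $n=n(u)$ and $\deg_k=\sum_{j\le n}e_{kj}$. Moreover, boundedly and almost everywhere,
\[
\ip{w,Q}\to\bar Q:=\frac1n\sum_{j\le n}Q_j,\qquad\lambda^{-1}(EJ_wQ)_k\to\frac1n\sum_{j\le n}e_{kj}(Q_j-\bar Q).
\]
Passing to the limit in the integrated form of \eqref{eq:Q} gives
\[
\frac{dQ_k}{du}=\frac un\Big[(L_nQ)_k-\deg_1\,(Q_k-\bar Q)\Big],\qquad k\le n=n(u).
\]
Coordinates that remain tied are continuous at $u_4$ and $u_3$. The second term only multiplies differences of coordinates by a positive factor, and $L_2=0$. Hence, for an absolute constant $c_*>0$,
\begin{equation}\label{eq:limit}
Q_1(\tau_1)-Q_2(\tau_1)\longrightarrow c_*\mathcal L(z).
\end{equation}

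\step{Step 3: Finite displacements.}
A displacement $y$ of the seed changes $g(0)$, modulo constants, by
\[
z(y)=\big(\ip{y,\mu_k-\tfrac12(\mu_1+\mu_2)}\big)_k .
\]
We have $|z(y)|_\infty\le2|y|$, and the first four coordinates of $z(v)$ converge to $z_0$. Put $\Lambda=-c_*\mathcal L(z_0)>0$. Fix $\omega\in(0,1/2)$ so that $|c_*\mathcal L(z)|\le\Lambda/4$ whenever $|z|_\infty\le2\omega$. For $|y-v|\le\omega$, the solution of \eqref{eq:Q} starting from $z(y)$ then has $Q_1-Q_2\le-3\Lambda/4+o(1)$ at time $\tau_1$.

Set $\rho=\alpha F(\tau_1)/\tau_1$, where $\alpha\in(0,1)$ is an absolute constant to be chosen. Since $e^{-\tau_1^2/2}\le F(\tau_1)\le1$, eventually $\rho\in[e^{-C/\lambda},1/4]$. Let $\delta$ be the difference between the solutions of \eqref{eq:g} with seeds $x\pm\rho y$ and $x$. The second derivative of softmax in a direction $q$ has $\ell^1$ norm at most $2\|q\|^2$. So $Q=F\delta/\rho$ solves \eqref{eq:Q} in $V$, with $Q(0)=\pm z(y)$, up to an error of norm at most $Cs^2\rho\|Q\|^2/F$. Because $(1/F)'\ge s/(5F)$ on $[1,\tau_1]$,
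\[
\int_0^{\tau_1}\frac{s^2\rho}F\,ds\le\alpha F(\tau_1)\int_0^{\tau_1}\frac sF\,ds\le6\alpha .
\]
For small $\alpha$, the propagator bound and a continuity argument show that $Q$ stays within $C\alpha$ of the solution of the linear equation. Fix $\alpha$ so that also $C\alpha\le\Lambda/8$.

At time $\tau_1$, the displacement changes $\ell_k$ by $\alpha(Q_1-Q_k)=O(1)$. Therefore, eventually,
\[
\ell_2(\tau_1)\ge\alpha\Lambda/2\ \text{ for the seed }x-\rho y,\qquad\ell_2(\tau_1)\le-\alpha\Lambda/2\ \text{ for the seed }x+\rho y .
\]
For both seeds, $\sum_{k\ge3}e^{-\ell_k(\tau_1)}=o(1)$ by \eqref{eq:A}.

\step{Step 4: The endpoints.}
Take the seed $x-\rho y$ and $s\ge\tau_1$. As long as no gap $\Gamma_k$ is below its value at $\tau_1$, we have $w_1\ge1/3$ and
\[
\Gamma_k'\ge\tfrac13(1-e^{-\alpha\Lambda/2})-2\ve_0\ge c\qquad(k\ne1).
\]
So all these gaps grow at rate at least $c$ forever. Thus $1-w_1=o(1)$ uniformly for $s\ge2\tau_1$, and $w_1\to1$ as $s\to\infty$. It follows that $|m-\mu_1|\le C\sigma\tau_1+o(1)$, and that $m=\mu_1$ if $\sigma=0$. The bound is at most $\omega/4$ when $\sigma^2\le\lambda/C$ with $C$ large. For the seed $x+\rho y$, exchange the roles of the indices $1$ and $2$ in this step.
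\end{proof}

\subsection{Completion of the proof}

By Lemma~\ref{lem:mass}, there is a point $x\in\mathcal A$. Take $\rho$ from Lemma~\ref{lem:flip}. Let $B_1$ and $B_2$ be the disjoint closed balls of radius $\omega\rho$ around $x_1=x-\rho v$ and $x_2=x+\rho v$. Let $|r-2\rho|\le\omega\rho/8$; note that $r<1<\tau$.

On $B_i$, the map $G_r(y)=y+rm(y)$ is Lipschitz. It differs from translation by $r\mu_i$ by at most $r\omega/4\le0.6\,\omega\rho$. By Brouwer's fixed point theorem, $G_r(B_i)$ contains the ball of radius $0.4\,\omega\rho$ around $x_i+r\mu_i$. The two centers are at distance $|r-2\rho||v|\le0.2\,\omega\rho$, so $G_r(B_1)\cap G_r(B_2)$ has positive volume.

If the integrand of \eqref{eq:defect} vanished at $r$, then $X$ would almost surely be a function of $G_r(X)$. The map $G_r$ would then be injective outside a Lebesgue null set. Lipschitz maps send null sets to null sets, so this contradicts the overlap. The integrand is therefore positive on an interval, and $S>0$.

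Now let $\sigma=0$, let $\mathcal C_i=\{m=\mu_i\}$, and let $\phi$ be the density of $\gamma$. On the event $X\in\mathcal C_i$, the vector $G_r(X)$ has sub-probability density $(\phi\mathbf 1_{\mathcal C_i})(\cdot-r\mu_i)$. Every point $y$ satisfies $|y-\mu_1|^2+|y-\mu_2|^2\ge|v|^2/2$. Hence
\[
S\ge\frac{|v|^2}2\int_0^\infty\!\!\int_{\R^d}\min\{\phi(y),\phi(y+rv)\}\,\mathbf 1_{\mathcal C_1}(y)\,\mathbf 1_{\mathcal C_2}(y+rv)\,dy\,dr .
\]
Decompose $\R^d$ into lines parallel to $v$, and factor out the Gaussian measure on $v^\perp$. On the line through $x\in\mathcal A$, the sets $\mathcal C_1$ and $\mathcal C_2$ contain segments of length $2\omega\rho$ centered at $x-\rho v$ and $x+\rho v$. The one-dimensional Gaussian density is bounded below on these segments, because $|\ip{x,v}|\le1$. Each such line contributes at least $c\rho^2\ge e^{-C/\lambda}$. The lines that meet $\mathcal A$ have measure at least $\gamma(\mathcal A)$. By Lemma~\ref{lem:mass},
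\[
S\ge e^{-C/\lambda}\gamma(\mathcal A)\ge\exp(-C/\lambda-C\log^2K).
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\step{Step 1: Injectivity on committed seeds.}
Let $\tau_0=(200\ve)^{-1/2}$. If $\tau\le\tau_0$, Theorem~\ref{thm:straight} applies and we take $\mathcal G=\R^d$. If $Ke^{-\tau_0^2/2}>1/400$, we may take $\mathcal G=\emptyset$. Otherwise, let $\mathcal G$ be the set of seeds that are committed at time $\tau_0$. By Lemma~\ref{lem:commit}, $\gamma(\mathcal G^c)\le Ke^{-1/(3400\ve)}$.

For a finite horizon $\tau>\tau_0$, let $\Psi$ be the flow of \eqref{eq:g} from $\tau_0$ to $\tau$, and let $\Psi_0$ be the same flow with $E=0$. Let $\Omega_i\subset V$ be the convex set of states committed to $i$ at time $\tau_0$. Solutions of either equation that start in $\Omega_i$ satisfy $1-w_i\le Ke^{-s^2/2}\le1/400$. Along them, the coefficient of the linearized equation has norm at most $3sKe^{-s^2/2}$, with integral at most $3/400$. Their velocities differ by at most $4/400+2\ve$. Hence on $\Omega_i$,
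\begin{equation}\label{eq:late}
\|D\Psi-I\|\le\frac1{100},\qquad\|D\Psi_0-I\|\le\frac1{100},\qquad\|\Psi-\Psi_0\|\le\frac{3\tau}{100}.
\end{equation}

Let $g,\bar g$ be solutions of \eqref{eq:g} with $g(\tau_0)\in\Omega_i$ and $\bar g(\tau_0)\in\Omega_j$. With $\Phi$ as in Proposition~\ref{prop:key}, put
\[
q=\Phi(g(0))-\Phi(\bar g(0))=\Psi_0(g(\tau_0))-\Psi_0(\bar g(\tau_0)).
\]
We claim that $\|g(\tau)-\bar g(\tau)-q\|\le\|q\|/4$. If $i=j$, this follows from the first two bounds in \eqref{eq:late} and the convexity of $\Omega_i$. If $i\ne j$, commitment at time $\tau$ gives $\|q\|\ge q_i-q_j\ge\tau$, and the claim follows from the third bound. Combining the claim with Proposition~\ref{prop:key} gives, for all $\eta>0$,
\begin{equation}\label{eq:good}
\eta\|q\|\le4\,\big\|g(0)-\bar g(0)+\eta(g(\tau)-\bar g(\tau))\big\| .
\end{equation}

Suppose that $x,\bar x\in\mathcal G$ satisfy $x+rm(x)=\bar x+rm(\bar x)$ with $0<r<1/\sigma$. If $\sigma>0$, then \eqref{eq:cross} and \eqref{eq:good} give $q=0$. Since $\Phi$ is injective, $g(0)=\bar g(0)$ in $V$, so $m(x)=m(\bar x)$ and $x=\bar x$.

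If $\sigma=0$, then $m(x)=\mu_i$ and $m(\bar x)=\mu_j$. Apply \eqref{eq:good} with $\eta=r/\tau$, and let $\tau\to\infty$. The right-hand side tends to zero. If $i\ne j$, the left-hand side is at least $r$. So $i=j$, and again $x=\bar x$.

\step{Step 2: The defect in part (a).}
Let $X,\bar X$ be conditionally independent and identically distributed given $X+rm(X)$. The integrand of \eqref{eq:defect} equals $\frac12\E|m(X)-m(\bar X)|^2$. By Step 1, the difference vanishes outside an event of probability at most $2\gamma(\mathcal G^c)$. It is always at most $2$ in norm.

Let $\Pi$ be the projection onto the span of the differences of the means, which has dimension less than $K$. Then $r(m(X)-m(\bar X))=\Pi(\bar X-X)$. By the Cauchy--Schwarz inequality, the integrand is at most $CK\gamma(\mathcal G^c)^{1/2}\min(1,r^{-2})$. Integrating in $r$ proves (a).

\step{Step 3: Part (b).}
Let $s_*$ be the first integer $s\ge1$ such that $Ke^{-s^2/2}\le1/10$ and the trajectory of $X$ is committed at time $s$. By Lemma~\ref{lem:commit}, $\E s_*\le C\sqrt{\log K}$.

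Suppose that the trajectory commits to $i$, so $m(X)=\mu_i$, and let $k\ne i$. Whenever $g_i\le g_k$, we have $(g_i-g_k)'\le2\ve$. The gap is positive at time $s_*$, so $\ip{X,\mu_i-\mu_k}\ge-2\ve s_*$. For $W=X+r\mu_i$ and $r>3\ve s_*$, it follows that
\[
|W-r\mu_k|^2-|W-r\mu_i|^2=2r\ip{X,\mu_i-\mu_k}+r^2|\mu_i-\mu_k|^2>0 .
\]
Thus the mean nearest to $W/r$ equals $m(X)$ for all $r>3\ve s_*$. Using this estimator in \eqref{eq:defect} gives $S\le3\ve D_{\max}^2\,\E s_*\le C\ve\sqrt{\log K}$. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Constants in this section may depend on $\kappa$. We do not rescale, and we put $b^2=\tr\Sigma$.

\step{Step 1: The means are nearly equidistant.}
Bernstein's inequality for weighted sums of independent sub-exponential variables \cite[Theorem~2.8.2]{Ver} gives, for $i\ne j$,
\[
\mathbb P\Big(\big||\mu_i-\mu_j|^2-2b^2\big|>y\Big)\le2\exp\Big(-c\min\Big\{\frac{y^2}{\|\Sigma\|_{\mathrm F}^2},\frac y{\|\Sigma\|_{\mathrm{op}}}\Big\}\Big).
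\]
Take $y$ to be a large multiple of $\sigma_*^2$, and use $\|\Sigma\|_{\mathrm{op}}\sqrt{\log K}\le\|\Sigma\|_{\mathrm F}$. With probability at least $1-1/K$, the means are $(b,\ve)$-equidistant with $\ve=C_1/N$.

Since $\tr\Sigma\ge\|\Sigma\|_{\mathrm F}^2/\|\Sigma\|_{\mathrm{op}}$, we have $N^2\ge\|\Sigma\|_{\mathrm F}^2/(\|\Sigma\|_{\mathrm{op}}^2\log K)$. So $\ve\le\min(\ve_0,1/100)$ if the constant $c$ in the hypothesis is small. Also $D_{\max}^2-D_{\min}^2\le4C_1\sigma_*^2$. Theorems~\ref{thm:straight} and \ref{thm:approx} now give (a), (c) and the upper bound in (d).

\step{Step 2: Some quadruple satisfies \eqref{eq:twist}.}
Fix four indices, labelled $1,\dots,4$. Choose $L$, depending on $\kappa$, so that $\E z_{ik}^2\mathbf 1_{\{|z_{ik}|\le L\}}\ge1/2$ for all $i,k$, and put
\[
\psi_{ik}=\frac{z_{ik}\mathbf 1_{\{|z_{ik}|\le L\}}-\E z_{ik}\mathbf 1_{\{|z_{ik}|\le L\}}}{\E z_{ik}^2\mathbf 1_{\{|z_{ik}|\le L\}}}.
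\]
Then $|\psi_{ik}|\le4L$, $\E\psi_{ik}=0$ and $\E z_{ik}\psi_{ik}=1$. For a small constant $c_1$, let $\vartheta=c_1\sqrt{\log K}/\|\Sigma\|_{\mathrm F}$ and
\[
\mathcal D=\prod_{k=1}^d\Big(1-\vartheta\,\Sigma_k\sum_{1\le i<j\le4}e_{ij}\psi_{ik}\psi_{jk}\Big).
\]
We have $\vartheta\Sigma_k\le c_1$. So we can fix $c_1$ such that $\mathcal D$ is a probability density and
\[
\E\mathcal D^2\le\exp(C\vartheta^2\|\Sigma\|_{\mathrm F}^2)\le\sqrt K .
\]

Under the law with density $\mathcal D$, the blocks $(z_{1k},\dots,z_{4k})$ are independent across $k$. Each $z_{ik}$ keeps its distribution, and $z_{ik}z_{jk}$ has mean $-\vartheta\Sigma_ke_{ij}$ for $i\ne j$. Therefore $|\mu_i-\mu_j|^2$ has variance at most $C\|\Sigma\|_{\mathrm F}^2$ and mean
\[
2b^2+2\vartheta\|\Sigma\|_{\mathrm F}^2e_{ij}=2b^2(1+\lambda e_{ij}),\qquad\lambda=c_1/N .
\]
By Chebyshev's inequality, \eqref{eq:twist} fails under this law with probability at most $C/(\beta^2c_1^2\log K)$. This is at most $1/2$ for large $K$. By the Cauchy--Schwarz inequality, \eqref{eq:twist} holds under the original law with probability at least $1/(4\sqrt K)$.

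The sample contains $\lfloor K/4\rfloor$ disjoint, independent quadruples. For large $K$, one of them satisfies \eqref{eq:twist} with probability at least $1-1/K$. Since $\lambda b^2=c_1\sigma_*^2$, Theorem~\ref{thm:twist} gives (b) and the lower bound in (d). \qed

\end{document}
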